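# The Minimax Complexity of Over-the-Air Federated Learning from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL), $N$ users train a common model by transmitting at once over a noisy multiple access channel. For smooth, strongly convex objectives, the COTAF algorithm has error $O(1/R)$ after $R$ rounds. Its constant grows with the channel noise, the heterogeneity of the data and the number of local steps. We determine the best performance achievable with the same resources. Up to universal constants, reaching a small error $\varepsilon$ takes

$$
\frac{M^2}{\mu NH\varepsilon}+\sqrt\kappa\,\log\frac{G^2}{\mu\varepsilon}+\frac{\omega}{\rho}\log\Big(1+\frac{G^2}{\omega N^2\mu\varepsilon}\Big),\qquad \omega=\sqrt{1+\kappa/N},
$$

rounds. Here $\rho$ is the signal-to-noise ratio (SNR) per channel use, $H$ the number of local gradients per round, $\mu$ the strong convexity constant and $\kappa$ the condition number. The gradients have variance at most $M^2$ and second moment at most $G^2$. The upper bound holds in every dimension and at every SNR, and its channel error decays exponentially in $R$. The matching converse covers arbitrary encoders with memory and feedback. It holds in high dimension for $N\ge2$, $\kappa\ge36$ and $\varepsilon$ below a constant multiple of $G^2/(\mu\kappa^2)$.

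## I. Introduction

FL trains a model on data that remain on the users' devices [2]. The users must repeatedly send large vectors to a server, and these vectors disagree when the data are heterogeneous. Since the server needs only their average, OTA schemes let the wireless channel add them [3]. The price is that receiver noise enters the optimization.

Sery, Shlezinger, Cohen and Eldar [1] showed that this noise need not cause an error floor. Their COTAF algorithm amplifies the updates of local stochastic gradient descent (SGD) as they shrink, and converges at rate $O(1/R)$. Later work added Bayesian aggregation and control variates [4], compared different transmitted quantities [5], and allowed flexible aggregation times [6]. In these analyses the channel still contributes a term of order at least $1/R$.

Less is known about fundamental limits. The converses in [7], [8] concern convex objectives without heterogeneity, and encoders that process each gradient separately. Over error-free links with unbiased compression, accelerated methods that send gradient differences have a cost involving the factor $1+\sqrt{\kappa/N}$ [9], [10]. This is nearly optimal among linear-span methods with worst-case compressors [10]. Neither half of that result transfers to a noisy channel. The lower bound restricts the encoders, and the algorithms require the server to know the users' reference vectors exactly. When differences cross a noisy channel, the errors in these references accumulate [11].

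We introduce modulo-anchored OTA FL (MOTAF), which stops this accumulation. Each user subtracts an *anchor* from its gradients before analog transmission. The server follows the average anchor through modulo-reduced transmissions, at constant energy per update, and never decodes an individual anchor.

We prove two bounds. The first shows that MOTAF attains the statistical error of centralized training, plus terms that decay exponentially in $R$. The second applies to every protocol. Together they give the minimax number of rounds with no logarithmic gap. The first two terms of the complexity have the form familiar from ideal links [12], [13]. Our main contribution is the third term: we show that it is necessary, and that it can be achieved simultaneously with the other two.

Several ingredients come from earlier work. Computing sums by modulo transmission is due to Nazer and Gastpar [14]. Refinement through feedback goes back to Schalkwijk and Kailath [15], with a modulo version in [16], and our scale adaptation resembles zooming quantizers [17]. The optimizer combines accelerated gradient sliding [18], dual averaging [19] and restarts [13]. Bounding gradient differences by the slack of an accelerated analysis is the idea of Katyusha [20], and tracking cumulative sums is a form of error feedback [21]. The converse randomizes the two-party chain of Arjevani and Shamir [22], and reveals random matrices one query at a time, as in [23].

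Section II sets up the model. Section III describes MOTAF and states the results, and Section IV concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_\Theta$ for the projection onto $\Theta$. The residue of $t$ modulo one is $[t]\in[-\frac12,\frac12)$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

## II. System Model

We use the additive-noise model of [1]. This section recalls the learning task, the channel and COTAF, and then specifies the admissible protocols.

### A. Federated Learning

User $n\in\{1,\dots,N\}$ has a loss $f_n:\mathbb R^d\to\mathbb R$, which it accesses through stochastic gradients. Given a closed convex set $\Theta$, the goal is to find

$$
\theta^\star=\arg\min_{\theta\in\Theta}F(\theta),\qquad F=\frac1N\sum_{n=1}^Nf_n .
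$$

The losses may differ between users. We write $\Delta(\theta)=F(\theta)-F(\theta^\star)$.

### B. Communication Channel Model

In round $r$, user $n$ sends $x_r^n\in\mathbb R^d$ subject to $\mathbb E\|x_r^n\|^2\le P$. The server observes

$$
y_r=\sum_{n=1}^Nx_r^n+w_r,\qquad w_r\sim\mathcal N(0,\sigma_w^2I_d),\tag{1}
$$

with independent noise in each round. The downlink is error-free and unconstrained. The SNR of one user per channel use is $\rho=P/(d\sigma_w^2)$. We measure energy in units of $d\sigma_w^2$, so a user can spend $\rho R$ units in $R$ rounds.

### C. Local SGD and COTAF

In COTAF, each user takes $H$ SGD steps per round, and the resulting updates are averaged by analog transmission. We will use the same averaging operation.

Suppose that user $n$ holds a vector $v^n$, and fix $\nu>0$. Each user sends $\sqrt\alpha\,v^n$ with $\alpha=d\sigma_w^2/(N^2\nu)$. Dividing the output by $N\sqrt\alpha$ gives

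$$
\mathrm{Avg}(v^n;\nu)=\frac1N\sum_nv^n+\mathcal N\Big(0,\frac\nu dI_d\Big).\tag{2}
$$

This costs user $n$ the energy $\|v^n\|^2/(N^2\nu)$. With heterogeneous data the local gradients do not vanish at $\theta^\star$, so averaging them ever more accurately by (2) is expensive.

### D. Problem Formulation

In each round of a *protocol*, every user makes at most $H$ adaptive gradient queries and then transmits over (1). Its signal may be any measurable function of its oracle answers, the earlier channel outputs and shared randomness. After $R$ rounds the server outputs $\hat\theta\in\Theta$, and the error is $\mathbb E\Delta(\hat\theta)$.

A protocol knows $\Theta$ and the parameters of the problem class, and must meet the power constraint on every instance of the class. We seek the number of rounds needed for error $\varepsilon$.

## III. The Modulo-Anchored Over-the-Air Federated Learning (MOTAF) Algorithm

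Subsection III-A presents the algorithm, and Subsection III-B bounds its error. Subsection III-C gives the converse, and Subsection III-D discusses the scope of both results.

### A. Precoding and Reception Algorithm

**Modulo probes.** Consider one coordinate. User $n$ holds a number $q^n$. The server holds an estimate $\hat q$ of their mean $\bar q$, with error $e=\hat q-\bar q$. Let $\eta=10^{-3}$. To *probe* $\hat q$ at frequency $\phi$, the server broadcasts $(\hat q,\phi)$, and user $n$ sends $(\sigma_w/\eta)[\phi(\hat q-q^n)/N]$. From the output $y$, the server computes

$$
[\eta y/\sigma_w]=[\phi e+\eta\xi],\qquad \xi\sim\mathcal N(0,1).\tag{3}
$$

One round probes all $d$ coordinates. Its energy is at most $1/(4\eta^2)$, however large the $q^n$ are.

**Refinement.** The server also keeps a scale $\lambda>0$ for each coordinate. A *refinement* takes 24 rounds:

1. Probe $\hat q$ at frequency $1/(16\lambda)$. If the result is $o$, form the candidate $\hat q'=\hat q-16\lambda o$.
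2. Probe $\hat q'$ at 23 independent frequencies, each uniform on $[0,1/\lambda]$.
3. If all 23 results have magnitude at most $1/8$, replace $(\hat q,\lambda)$ by $(\hat q',\lambda/4)$. Otherwise replace it by $(\hat q,4\lambda)$.

Step 2 detects wrap-around errors, and enlarging the scale allows the server to recover from them.

**Anchor tracking.** Suppose that user $n$ produces anchors $h_1^n,h_2^n,\dots\in\mathbb R^d$. It stores $q_k^n=\sum_{i\le k}h_i^n$. All quantities with index at most zero are zero. Update $k$, with variance parameter $\nu_k$, first sets

$$
\begin{aligned}
\hat q_k&=2\hat q_{k-1}-\hat q_{k-2}+\mathrm{Avg}(h_k^n-h_{k-1}^n;\nu_k),\\
\lambda_k&=2\lambda_{k-1}+\lambda_{k-2}+\sqrt{\nu_k/d}\quad\text{in each coordinate}.
\end{aligned}\tag{4}
$$

It then applies three refinements to $(\hat q_k,\lambda_k)$, and returns $\hat h_k=\hat q_k-\hat q_{k-1}$ as the estimate of the mean anchor. The errors of successive estimates therefore telescope.

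**Optimization.** Let $L,\mu,G,M$ be the constants of Subsection III-B, and put $\kappa=L/\mu$ and $\omega=\sqrt{1+\kappa/N}$. Define

$$
\tau=\lceil\omega\rceil,\quad \beta=\mu\tau,\quad K=20\tau,\quad m=\Big\lceil\frac{\sqrt{8\kappa}}{\tau}\Big\rceil,\quad a_t=\frac{2t}{m(m+1)},\quad A_t=\sum_{i=1}^ta_i .
$$

MOTAF runs in stages, each consisting of $K$ blocks of $m$ steps. Stage $j\ge0$ uses

$$
\varepsilon_j=\frac{G^2}{2^{j+1}\mu},\quad \chi_j=\frac{G^2}{N^2\mu\varepsilon_j},\quad \nu=\frac{\beta\varepsilon_j}{140},\quad B=H\Big(1+\Big\lfloor\frac{2M^2}{NHm\nu}\Big\rfloor\Big).
$$

The stage is *plain* if $\chi_j\le\tau$, and *anchored* otherwise. Below, $g^n(p)$ is the mean of $B$ fresh stochastic gradients of $f_n$ at $p$. Computing it takes $B/H$ rounds, and the associated analog transmission uses the last of them.

> **Algorithm 1: MOTAF**
>
> **Input:** any $\theta\in\Theta$ and a number of stages $J$.
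>
> For $j=0,\dots,J-1$:
>
> 1. Set $z=\theta$.
> 2. Repeat the following block $K$ times.
>    - In a plain stage, set $h^n=\hat h=0$. In an anchored stage, set $h^n=g^n(\theta)$ and obtain $\hat h$ from the next tracking update, with variance parameter $\nu$.
>    - Set $u_0=\bar u_0=z$. For $t=1,\dots,m$, compute
> $$\begin{aligned}
> v_t&=(A_{t-1}\bar u_{t-1}+a_tu_{t-1})/A_t,\qquad p_t=\theta+(v_t-\theta)/\tau,\\
> \hat g_t&=\hat h+\mathrm{Avg}\big(g^n(p_t)-h^n;\ \nu/a_t\big),\\
> u_t&=\Pi_\Theta\Big(z-\frac{\sum_{i\le t}a_i\hat g_i}{\beta(1+A_t)}\Big),\qquad \bar u_t=(A_{t-1}\bar u_{t-1}+a_tu_t)/A_t .
> \end{aligned}$$
>    - Replace $(\theta,z)$ by $\theta^+=\theta+(\bar u_m-\theta)/\tau$ and $z^+=(z+u_m)/2$.
> 3. Replace $\theta$ by the mean of the $K$ vectors $\theta^+$ of this stage.
>
> **Output:** $\hat\theta=\theta$.

The tracker is not reset between stages. The algorithm has a deterministic duration $R_0$. Given a budget of $R\ge2R_0$ rounds, it starts after a shared random delay, uniform on $\{0,\dots,R-R_0\}$. This spreads its expected energy over the rounds.

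### B. Performance Analysis

We consider the class of instances satisfying the following assumptions.

- **AS1.** Each $f_n$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^d$.
- **AS2.** $F$ is $\mu$-strongly convex on $\Theta$, where $0<\mu\le L$.
- **AS3.** A query by user $n$ at $\theta\in\Theta$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla f_n(\theta)$, $\mathbb E\|g\|^2\le G^2$ and $\mathbb E\|g-\nabla f_n(\theta)\|^2\le M^2$. Without loss of generality, $M\le G$.

These are the conditions behind [1, Thm. 1], with a common variance bound $M$. That paper states smoothness and convexity for $F$, but its proof invokes [24, Lemma 1], which uses them for each $f_n$.

For $0<\varepsilon\le G^2/(2\mu)$, define

$$
\mathcal R(\varepsilon)=\frac{M^2}{\mu NH\varepsilon}+\sqrt\kappa\,\log\frac{G^2}{\mu\varepsilon}+\frac\omega\rho\log\Big(1+\frac{G^2}{\omega N^2\mu\varepsilon}\Big).\tag{5}
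$$

**Theorem 1.** *Let AS1–AS3 hold, with any $d,N,H\ge1$ and $\rho>0$. Given $R\ge C\mathcal R(\varepsilon)$ rounds, MOTAF with a suitable $J$ meets the power constraint and has error at most $\varepsilon$. Consequently, for every $R\ge1$, one can choose $J$ so that*

$$
\mathbb E\Delta(\hat\theta)\le\frac{CM^2}{\mu NHR}+\frac{G^2}{\mu}e^{-R/(C\sqrt\kappa)}+\frac{G^2}{\mu N^2\omega\,\big(e^{\rho R/(C\omega)}-1\big)}.\tag{6}
$$

*Proof:* See Appendix A. ∎

For comparison, when $R$ is large the bound of [1, Thm. 1] has order

$$
\frac{M^2}{\mu NHR}+\frac{HG^2}{\mu R}+\frac{L\Gamma}{\mu HR}+\frac{HG^2}{\mu N^2\rho R},\tag{7}
$$

where $\Gamma=F(\theta^\star)-\frac1N\sum_n\min f_n$ measures heterogeneity. In (6), the two middle terms of (7) are replaced by an accelerated exponential transient. The channel term of (6) never exceeds $CG^2/(\mu N^2\rho R)$, which saves a factor of order $H$. It decays exponentially once $\rho R$ exceeds a constant multiple of $\omega$.

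Thus the only term of order $1/R$ in (6) is the error of centralized learning from $NHR$ samples. It does not depend on the SNR, on $G$ or on $\Gamma$. The control-variate bound of [4, Thm. 2], in contrast, keeps a polynomially decaying channel term and has the transient $e^{-R/(16\kappa)}$.

### C. Converse for Arbitrary Protocols

The next theorem applies to all protocols of Subsection II-D, analog or digital.

**Theorem 2.** *Let $N\ge2$ and $\kappa\ge36$, and fix $R,H,\rho,\mu,G,M$. Let $d$ be a sufficiently large multiple of four, and let $\Theta$ be the centered ball of radius $G/(4\mu)$. For every $R$-round protocol, some instance satisfying AS1–AS3 has*

$$
\mathbb E\Delta(\hat\theta)\ge\frac c\mu\max\Big\{\frac{M^2}{NHR},\ \ \frac{G^2}{\kappa}e^{-CR/\sqrt\kappa},\ \ \frac{G^2e^{-\rho R}}{1+N^2\rho R},\ \ \frac{G^2}{N^2\omega^2}e^{-C\rho R/\omega}\Big\}.\tag{8}
$$

*Proof:* See Appendix B. ∎

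Fix $\rho$ and the other parameters. Let $R^\star(\varepsilon)$ be the least $R$ such that, for every $d$ and $\Theta$, some $R$-round protocol has error at most $\varepsilon$ on the whole class. The two theorems determine this quantity.

**Corollary 1.** *There is a universal $c_0>0$ such that, for $N\ge2$, $\kappa\ge36$ and $0<\varepsilon\le c_0G^2/(\mu\kappa^2)$,*

$$
c\,\mathcal R(\varepsilon)\le R^\star(\varepsilon)\le C\,\mathcal R(\varepsilon).
$$

*Proof:* See Appendix C. ∎

The accuracy threshold does not depend on $N$, $H$, $M$ or $\rho$. The corollary therefore describes the joint scaling in all of these parameters.

### D. Discussion

The three terms of (5) count the samples, the interactions and the energy that learning requires. Corollary 1 shows that these costs add. Local computation reduces only the first of them. With exact gradients, each further digit of accuracy eventually costs $\Theta(\sqrt\kappa+\omega/\rho)$ rounds.

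The third term also limits the benefit of superposition. When $G^2/(N^2\mu\varepsilon)\le\omega$, it has order $G^2/(N^2\rho\mu\varepsilon)$ and shows the full coherent gain $N^2$. At higher accuracy the data of a single user matter, and that user must convey them with its own energy. Additional users then lower the cost per digit only through $\omega$, and this gain saturates at $N\approx\kappa$.

The results have several limitations. The constants are large, particularly in the refinement step, and we make no claim about practical performance. MOTAF transmits in bursts, which the expected-power constraint of [1] permits but a peak constraint might not. The second and fourth terms of (8) require a dimension that is large relative to the number of queries. For accuracies coarser than those of Corollary 1, both theorems hold but need not match. We do not treat fading.

## IV. Conclusions

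We characterized, up to universal constants, the number of rounds needed for accurate strongly convex FL over a Gaussian multiple access channel. Analog transmission of anchored gradients, combined with modulo tracking of the anchors, removes the channel noise and the heterogeneity from the leading error term. The remaining cost of the channel is governed by $\sqrt{1+\kappa/N}/\rho$, and no coding or optimization method can improve its order.

## Appendix

### A. Proof of Theorem 1

We first bound the error of the tracker in Lemmas A.1 and A.2. Lemmas A.3 and A.4 then show that each stage halves the optimization error. Lemma A.5 uses the slack in that argument to bound the energy. We finish by summing over the stages.

**Accuracy of the tracker.** Define $\Phi(e,\lambda)=\lambda^2+e^4/\lambda^2$ for $\lambda>0$, and $\Phi(0,0)=0$. Note that $\Phi\ge2e^2$.

**Lemma A.1.** *From any state $(e,\lambda)$ with $\lambda>0$, the potential $\Phi'$ after one refinement satisfies $\mathbb E\Phi'\le\Phi/4$.*

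*Proof:* By scaling, take $\lambda=1$, so that $\Phi=1+e^4$. The error $e'$ of the candidate satisfies $|e'|\le|e|+8$. Acceptance gives $\Phi'=\frac1{16}+16e'^4$, and rejection gives $\Phi'=16+e^4/16$. In both cases $\Phi'\le2^{20}\Phi$. It therefore suffices to show that $\Pr(\Phi'>\Phi/8)\le2^{-23}$.

Suppose that $|e|\le4$. Except with probability $48e^{-49/2}<2^{-23}$, all 24 variables $\xi$ in (3) have magnitude at most 7. The first probe then does not wrap around, so $|e'|\le112\eta$. Every later probe has magnitude at most $119\eta<1/8$. The candidate is accepted, and $\Phi'\le1/8\le\Phi/8$.

Suppose that $|e|>4$. Then $\Phi'\le\Phi/8$ on rejection, and also on acceptance with $|e'|<1$. If $|e'|\ge1$ and $\phi$ is uniform on $[0,1]$, then $[\phi e']$ has density at most $\lceil|e'|\rceil/|e'|\le2$. Adding independent noise modulo one preserves this bound. Given $e'$, the 23 tests are independent and each passes with probability at most $1/2$. ∎

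**Lemma A.2.** *Let $e_k=\hat q_k-\frac1N\sum_nq_k^n$ be the error after tracking update $k$. Then $\mathbb E\|e_k\|^2\le\nu_k/2$.*

*Proof:* The function $\sqrt\Phi=\|(\lambda,e^2/\lambda)\|$ is even in $e$ and positively homogeneous. It is also subadditive, since

$$
\frac{(e+e')^2}{\lambda+\lambda'}\le\frac{e^2}{\lambda}+\frac{e'^2}{\lambda'}.
$$

Let $X_k^2$ be the sum of $\mathbb E\Phi$ over the coordinates after update $k$. The error after (4) is $2e_{k-1}-e_{k-2}+w$, where $w\sim\mathcal N(0,\frac{\nu_k}dI_d)$. Moreover, $\sum_i\mathbb E\Phi(w_i,\sqrt{\nu_k/d})=4\nu_k$. Minkowski's inequality and three applications of Lemma A.1 give

$$
X_k\le\tfrac18\big(2X_{k-1}+X_{k-2}+2\sqrt{\nu_k}\big).
$$

Each stage has at least two blocks, so $\nu_{k-1},\nu_{k-2}\le2\nu_k$. Since $3\sqrt2+2<8$, induction gives $X_k^2\le\nu_k$. The claim follows from $\Phi\ge2e^2$. ∎

**Progress in one stage.** Let $D(\theta,p)=F(\theta)-F(p)-\langle\nabla F(p),\theta-p\rangle$. For a block starting at $(\theta,z)$, put $\delta_t=\hat g_t-\nabla F(p_t)$ and

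$$
S=\sum_ta_t\|u_t-z\|^2,\qquad \mathcal D=\sum_ta_tD(\theta,p_t),\qquad \mathcal V=\sum_t\|u_t-u_{t-1}\|^2 .
$$

**Lemma A.3.** *Every block satisfies*

$$
\begin{aligned}
&\tau\Delta(\theta^+)+2\beta\|z^+-\theta^\star\|^2+2\beta\|z^+-z\|^2+\tfrac\beta2S+(\tau-1)\mathcal D+\tfrac\beta4\mathcal V\\
&\qquad\le(\tau-1)\Delta(\theta)+2\beta\|z-\theta^\star\|^2+\sum_ta_t\langle\delta_t,\theta^\star-u_t\rangle .
\end{aligned}\tag{A.1}
$$

*Proof:* The function $\psi(u)=\tau F(\theta+(u-\theta)/\tau)$ is convex and $(L/\tau)$-smooth. Its linearization at $v_t$ is $l_t(u)=\psi(v_t)+\langle\nabla F(p_t),u-v_t\rangle$. We have

$$
\bar u_t-v_t=\frac{a_t}{A_t}(u_t-u_{t-1}),\qquad \frac{La_t^2}{2\tau A_t}\le\frac{2L}{\tau m^2}\le\frac\beta4 .
$$

Smoothness and convexity therefore give

$$
A_t\psi(\bar u_t)\le A_{t-1}\psi(\bar u_{t-1})+a_tl_t(u_t)+\tfrac\beta4\|u_t-u_{t-1}\|^2 .
$$

Summing over $t$, with $A_0=0$ and $A_m=1$, yields

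$$
\tau F(\theta^+)\le\sum_ta_tl_t(u_t)+\tfrac\beta4\mathcal V.\tag{A.2}
$$

The point $u_t$ minimizes $Q_t(u)=\sum_{i\le t}a_i\langle\hat g_i,u\rangle+\frac\beta2(1+A_t)\|u-z\|^2$ over $\Theta$. By strong convexity,

$$
Q_t(u_t)\ge Q_{t-1}(u_{t-1})+\tfrac\beta2\|u_t-u_{t-1}\|^2+a_t\langle\hat g_t,u_t\rangle+\tfrac\beta2a_t\|u_t-z\|^2,
$$

and $Q_m(\theta^\star)\ge Q_m(u_m)+\beta\|u_m-\theta^\star\|^2$. As $Q_0(u_0)=0$, we obtain

$$
\sum_ta_t\langle\hat g_t,u_t-\theta^\star\rangle\le\beta\|z-\theta^\star\|^2-\beta\|u_m-\theta^\star\|^2-\tfrac\beta2(S+\mathcal V).\tag{A.3}
$$

Next, $l_t(u_t)=l_t(\theta^\star)+\langle\hat g_t-\delta_t,u_t-\theta^\star\rangle$. Since $\theta^\star-v_t=(\tau-1)(\theta-p_t)+(\theta^\star-p_t)$, convexity gives

$$
l_t(\theta^\star)\le(\tau-1)\big(F(\theta)-D(\theta,p_t)\big)+F(\theta^\star).
$$

Substitute these relations and (A.3) into (A.2). The identity

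$$
\|z-\theta^\star\|^2+\|u_m-\theta^\star\|^2=2\|z^+-\theta^\star\|^2+2\|z^+-z\|^2
$$

then gives (A.1). ∎

Now fix stage $j$ and number its blocks $1,\dots,K$. Block $k$ maps $(\theta_{k-1},z_{k-1})$ to $(\theta_k,z_k)$, and $z_0=\theta_0$.

**Lemma A.4.** *If $\mathbb E\Delta(\theta_0)\le\varepsilon_j$, the output of the stage has error at most $\varepsilon_j/2$. In addition,*

$$
\max_{k\le K}\mathbb E\Delta(\theta_k)\le20\varepsilon_j,\qquad \sum_k\mathbb E\mathcal D_k\le20\varepsilon_j,\qquad \sum_k\mathbb ES_k\le\frac{40\varepsilon_j}\mu.\tag{A.4}
$$

*Proof:* Index the tracking errors by the blocks of this stage, with $e_0$ inherited from the previous stage. Set them to zero before tracking begins. Lemma A.2 gives $\mathbb E\|e_k\|^2\le\nu$ for $0\le k\le K$.

In block $k$ we have $\delta_t=\zeta_t+e_k-e_{k-1}$, where $\zeta_t$ is the fresh sampling and channel noise. It has zero mean given the past, and $\mathbb E\|\zeta_t\|^2\le M^2/(NB)+\nu/a_t$. The choice of $B$ ensures

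$$
M^2/B\le Nm\nu/2.\tag{A.5}
$$

Since $\sum_ta_t^2\le2/m$, it follows that $\sum_ta_t^2\mathbb E\|\zeta_t\|^2\le2\nu$. By Young's inequality,

$$
\mathbb E\sum_ta_t\langle\zeta_t,\theta^\star-u_t\rangle=\mathbb E\sum_ta_t\langle\zeta_t,u_{t-1}-u_t\rangle\le\frac{2\nu}\beta+\frac\beta4\mathbb E\mathcal V_k
$$

and

$$
\mathbb E\sum_ta_t\langle e_k-e_{k-1},z_{k-1}-u_t\rangle\le\frac{4\nu}\beta+\frac\beta4\mathbb ES_k .
$$

The remaining part of the last term of (A.1) is summed by parts:

$$
\sum_{i=1}^k\langle e_i-e_{i-1},\theta^\star-z_{i-1}\rangle=\langle e_k,\theta^\star-z_k\rangle-\langle e_0,\theta^\star-z_0\rangle+\sum_{i=1}^k\langle e_i,z_i-z_{i-1}\rangle .
$$

Bound each product on the right using $|\langle e,v\rangle|\le\|e\|^2/(8\beta)+2\beta\|v\|^2$. This step needs no independence or unbiasedness of the tracking errors.

Now sum (A.1) over the first $k\ge1$ blocks and insert these three bounds. The result is

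$$
\begin{aligned}
&\mathbb E\Big[(\tau-1)\Delta(\theta_k)+\sum_{i=1}^k\Big(\Delta(\theta_i)+\tfrac\beta4S_i+(\tau-1)\mathcal D_i\Big)\Big]\\
&\qquad\le\tau\varepsilon_j+4\beta\,\mathbb E\|\theta_0-\theta^\star\|^2+\frac{7k\nu}\beta\le10\tau\varepsilon_j .
\end{aligned}
$$

The last step uses $\mathbb E\|\theta_0-\theta^\star\|^2\le2\varepsilon_j/\mu$ and $7K\nu/\beta=\tau\varepsilon_j$. Taking $k=K=20\tau$ and using convexity proves the first claim. The bounds (A.4) follow because $\tau\ge2$. ∎

By AS2 and AS3, every $\theta\in\Theta$ has $\Delta(\theta)\le\|\nabla F(\theta)\|^2/(2\mu)\le\varepsilon_0$. Lemma A.4 thus applies inductively to all stages, and $\mathbb E\Delta(\hat\theta)\le\varepsilon_J$.

**Energy of one stage.** The next bound holds for each user separately.

**Lemma A.5.** *The expected energy of each user in stage $j$ is at most $C\min\{\chi_j,\tau\}$.*

*Proof:* By (2), a plain stage costs at most $KG^2/(N^2\nu)=2800\chi_j$.

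Consider an anchored stage. Its probes cost at most $CK\le C\tau$. Its analog transmissions cost $\mathbb E(T_1+T_2)/(N^2\nu)$, where

$$
T_1=\sum_{k,t}a_t\|g^n(p_{k,t})-h_k^n\|^2,\qquad T_2=\sum_k\|h_k^n-h_{k-1}^n\|^2 .
$$

For a convex $L$-smooth function, the squared difference of two gradients is at most $2L$ times the Bregman divergence [25, Thm. 2.1.5]. The divergences of the $f_n$ are nonnegative and sum to $ND$. Hence

$$
\|\nabla f_n(\theta)-\nabla f_n(p)\|^2\le2LN\,D(\theta,p).\tag{A.6}
$$

Split each difference in $T_1$ into a difference of true gradients and two sampling errors. Then (A.4)–(A.6) give $\mathbb ET_1\le C(KNm\nu+LN\varepsilon_j)$.

For $T_2$, first consider a single block. Convexity gives $\|\bar u_m-z\|^2\le S$ and

$$
A_t\|v_t-z\|^2\le\sum_{i<t}a_i\|u_i-z\|^2+a_t\|u_{t-1}-z\|^2\le3S,
$$

because $u_0=z$ and $a_t\le2a_{t-1}$ for $t\ge2$. Thus $A_t\|\bar u_m-v_t\|^2\le8S$. Since $\theta^+-p_t=(\bar u_m-v_t)/\tau$, AS1 and (A.6) give

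$$
\|\nabla f_n(\theta^+)-\nabla f_n(\theta)\|^2\le\frac{2L^2}{\tau^2}\|\bar u_m-v_t\|^2+4LN\,D(\theta,p_t).
$$

Multiply by $a_tA_t$ and sum over $t$. As $\sum_ta_tA_t\ge\frac12$, we get

$$
\|\nabla f_n(\theta^+)-\nabla f_n(\theta)\|^2\le\frac{32L^2}{\tau^2}S+8LN\mathcal D .
$$

By (A.4), (A.5) and $\kappa\le N\tau^2$, the terms of $T_2$ with $k\ge2$ have total expectation at most $C(KNm\nu+LN\varepsilon_j)$.

It remains to treat $k=1$. Suppose that the previous stage was anchored. By (A.4), both anchor points then have error at most $40\varepsilon_j$. Apply (A.6) with $p=\theta^\star$, and use $D(\theta,\theta^\star)\le\Delta(\theta)$, which follows from the optimality of $\theta^\star$. This bounds the expected term by $C(Nm\nu+LN\varepsilon_j)$.

Otherwise this is the first anchored stage. Since $\chi_0=2/N^2\le\tau$, it follows a plain stage, so $\chi_j\le2\tau$. The expected term is then at most $G^2\le280N^2\nu$.

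Altogether, the energy is at most $C\big(\tau+\tau m/N+\kappa/(N\tau)\big)$. This is at most $C\tau$, since $\kappa\le N\tau^2$ and $m\le\sqrt{8N}+1$. ∎

**Summing over the stages.** Choose the least $J$ with $\varepsilon_J\le\varepsilon$. Then $\varepsilon_J>\varepsilon/2$ and $J\le\log_2(G^2/(\mu\varepsilon))$.

Stage $j$ takes at most $K((m+1)B/H+72)$ rounds. Since $\tau m\le C\sqrt\kappa$, this is at most $C(\sqrt\kappa+M^2/(\mu NH\varepsilon_j))$. Hence

$$
R_0\le C\Big(\sqrt\kappa\log\frac{G^2}{\mu\varepsilon}+\frac{M^2}{\mu NH\varepsilon}\Big).
$$

For $x\ge0$ we have $\min\{x,1\}\le3\log\frac{1+2x}{1+x}$. Take $x=\chi_j/\tau$ and recall that $\chi_{j+1}=2\chi_j$. The bounds of Lemma A.5 then telescope. As $\omega\le\tau\le2\omega$, each user's total expected energy satisfies

$$
E_0\le C\omega\log\Big(1+\frac{G^2}{\omega N^2\mu\varepsilon}\Big).
$$

Thus $R\ge C\mathcal R(\varepsilon)$ ensures both $R\ge2R_0$ and $R\ge2E_0/\rho$. The random delay takes at least $R/2$ equally likely values. The expected energy in any given round is therefore at most $2E_0/R\le\rho$, which is the power constraint.

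To obtain (6), let $\varepsilon$ equal its right side. If $\varepsilon\ge\varepsilon_0$, take $J=0$. Otherwise each term of (5) is at most $R/C$, where $C$ is the constant in (6). Choosing this constant large enough makes the first claim applicable. ∎

### B. Proof of Theorem 2

We use three families of instances. The first gives the sampling term by a two-point argument. The second gives the third term of (8) by a cut-set argument. The last requires two groups of users to exchange a long sequence of vectors, and gives the two remaining terms. For a random instance, it suffices to bound the average error.

**Sampling.** Assume that $M>0$, and let $\delta=M/(4\sqrt{NHR})$. Give all users the loss $\frac\mu2\|\theta\|^2\mp\delta\theta_1$, with a common uniform sign. Add $\mathcal N(0,M^2/4)$ noise to the first coordinate of each gradient. Then AS1–AS3 hold.

The Kullback–Leibler divergence between the two experiments is at most $8NHR\delta^2/M^2=1/2$. By Pinsker's inequality, any guess of the sign fails with probability at least $1/4$. Guessing by the sign of $\hat\theta_1$ shows that

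$$
\mathbb E\Delta(\hat\theta)\ge\frac{\delta^2}{8\mu}=\frac{M^2}{128\mu NHR}.
$$

From now on, all gradients are exact.

**Information carried by a group.** Let $\Xi$ collect the randomness of the instance and of the protocol. Each transmitted signal is a function of $\Xi$ and the earlier outputs.

**Lemma B.1.** *Let $\mathbb P$ be the law of $(\Xi,y_1,\dots,y_R)$. Let $\mathbb P_0$ be its law when the signals of a set $\mathcal S$ of $s$ users are removed from (1). Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le s^2\rho Rd/2$.*

*Proof:* By the chain rule, the divergence equals

$$
\frac1{2\sigma_w^2}\sum_r\mathbb E\Big\|\sum_{n\in\mathcal S}x_r^n\Big\|^2\le\frac{Rs^2P}{2\sigma_w^2}.
$$

Substituting $P=\rho d\sigma_w^2$ gives the claim. ∎

Let $b$ be uniform on the centered cube of side $G/(2\sqrt d)$. Give $s$ users the loss $\frac\mu2\|\theta\|^2-\langle b,\theta\rangle$, and give the others $\frac\mu2\|\theta\|^2$. Then AS1–AS3 hold and $\theta^\star=sb/(N\mu)$.

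Under $\mathbb P_0$, the server's observations are independent of $b$. Their mutual information $I$ with $b$ under $\mathbb P$ is thus at most $s^2\rho Rd/2$. Since the Gaussian maximizes entropy for a given second moment, every estimator satisfies $\mathbb E\|\hat b-b\|^2\ge G^2e^{-2I/d}/(8\pi e)$. Consequently,

$$
\mathbb E\Delta(\hat\theta)\ge\frac{cs^2G^2}{\mu N^2}e^{-s^2\rho R}.\tag{B.1}
$$

Take $s=\min\{N,\lceil(\rho R)^{-1/2}\rceil\}$. If $\rho R\ge1$, then $s=1$. Otherwise $s^2\rho R\le4$ and $s^2/N^2\ge1/(1+N^2\rho R)$. In both cases (B.1) gives the third term of (8).

**A random chain.** Fix integers $1\le s\le N/2$ and $\ell\ge2$ with $3N\ell^2/s\le\kappa$. Put $d'=d/4$, and identify $\mathbb R^d$ with the pairs $\theta=(\theta',\theta'')\in\mathbb C^{d'}\times\mathbb C^{d'}$. Let $U_1,U_2$ be independent Haar unitary matrices, and define the unitary map

$$
V(\theta',\theta'')=(U_2\theta'',U_1\theta').
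$$

Fix a unit vector $v=(v',0)$, and set

$$
\gamma=1-\frac1\ell,\qquad L'=\frac{N\mu\gamma\ell^2}{s},\qquad \alpha=\frac{sG}{8N\mu\ell^{3/2}},\qquad b=\mu\ell(1+\gamma)\alpha v .
$$

We use the Huber function

$$
\mathcal H(x)=\max_{\|u\|\le G/4}\Big\{\mathrm{Re}\langle u,x\rangle-\frac{\|u\|^2}{2L'}\Big\}.
$$

It is convex, $L'$-smooth and $(G/4)$-Lipschitz. It equals $\frac{L'}2\|x\|^2$ when $L'\|x\|\le G/4$.

Every user has the base loss $\frac\mu2\|\theta\|^2-\mathrm{Re}\langle b,\theta\rangle$. The $s$ users of group 1 add $\mathcal H(\theta''-U_1\theta')$. The $s$ users of a disjoint group 2 add $\mathcal H(\theta'-U_2\theta'')$.

Each loss is $\mu$-strongly convex, with smoothness at most $\mu+2L'\le L$. Since $\|b\|\le G/4$, its gradient on $\Theta$ has norm at most $(2+\sqrt2)G/4$. Thus AS1–AS3 hold for all $U_1,U_2$.

We let $d\to\infty$ with all other parameters fixed, and allow an arbitrary protocol for each $d$. For random quantities, $o(1)$ means convergence to zero in probability. The key lemma says that high powers of $V$ cannot be predicted.

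**Lemma B.2.** *There is a $\sigma$-field $\mathcal G$ that determines $\hat\theta$, and an event $\mathcal E\in\mathcal G$ of probability at least $1/2$ for large $d$, with the following property. For each fixed $j\ge C(1+\min\{s^2\rho R,R\})$,*

$$
\mathbf 1_{\mathcal E}\,\big\|\mathbb E[V^j\mid\mathcal G]\big\|\le16^{-j}+o(1).
$$

*Proof: Step 1: revealing the matrices.* A gradient in group $g$ is determined by one product with $U_g$, called *forward*, and one with $U_g^*$, called *backward*. After adding idle queries, each group forms $Q=2sHR$ products. We list them round by round, and assume that $d'>Q$.

For each group, keep a record of pairs $(a_i,a_i')$ with $U_ga_i=a_i'$, in which both families are orthonormal. For a forward product, *choose* the next $a_i$ so that the queried vector lies in the span of $a_1,\dots,a_i$, and then *reveal* $a_i'$. For a backward product, choose $a_i'$ in the same way and reveal $a_i$.

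By unitary invariance and induction, the two matrices are conditionally independent given the past. Each is Haar distributed among the unitaries that agree with its record. A revealed vector is therefore uniform on the unit sphere orthogonal to the earlier members of its family. We generate it by projecting and normalizing a fresh $\xi_i\sim\mathcal{CN}(0,I/d')$. It differs from $\xi_i$ by $o(1)$ in norm. The matrices are completed after the protocol ends.

Let $\Xi$ consist of the $\xi_i$ and the randomness of the protocol. Let $\mathcal G$ be generated by $\Xi$ and the channel outputs.

Embed the recorded vectors in the appropriate halves of $\mathbb C^{2d'}$, so that $Va_i=a_i'$. Let $A$ and $A'$ have these vectors as their $2Q$ orthonormal columns, and put $\bar V=A'A^*$. Given $\mathcal G$, the law of $V-\bar V$ is invariant under multiplication by a complex phase. Averaging the expansion of $V^j$ over this phase removes every term containing $V-\bar V$. Hence

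$$
\mathbb E[V^j\mid\mathcal G]=\bar V^j=A'W^{j-1}A^*,\qquad W=A^*A'.\tag{B.2}
$$

*Step 2: the structure of $W$.* An entry $\langle a_i,a'_{i'}\rangle$ is zero when both indices belong to the same group, since the vectors lie in different halves. Split the indices into forward and backward ones.

If $i$ is backward and $i'$ is forward, both vectors are revealed, and the entry is $o(1)$. In the two diagonal blocks, each nonzero entry pairs a chosen vector of one group with a revealed vector of the other. A vector chosen in round $r$ is independent of the other group's $\xi_i$ from rounds $r$ and later. The corresponding entries are also $o(1)$.

Delete all these entries, and replace the remaining revealed vectors in the diagonal blocks by their $\xi_i$. Since $W$ has fixed size, this gives

$$
W=\tilde W+o(1),\qquad \tilde W=\begin{pmatrix}Z_1&Y\\0&Z_2\end{pmatrix},\qquad\|Y\|\le1 .
$$

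Each $Z_i$ is strictly block triangular with respect to the rounds. In particular, $Z_i^R=0$.

*Step 3: energy bounds the diagonal blocks.* Let $\Sigma=\|Z_1\|_F^2+\|Z_2\|_F^2$. Let $\Pi_g$ project $\mathbb C^{d'}$ onto the span of the vectors chosen by group $g$, so its rank is at most $Q$. Each $\xi_i$ occurs in a single row or column of $Z_1$ or $Z_2$, where it is paired with orthonormal chosen vectors. Therefore $\Sigma\le\Sigma_1+\Sigma_2$, with

$$
\Sigma_1=\sum_{i\in\text{group }1}\|\Pi_2\xi_i\|^2,\qquad \Sigma_2=\sum_{i\in\text{group }2}\|\Pi_1\xi_i\|^2 .
$$

Let $\mathbb P_0$ be the law with group 1 removed from the channel. Under it, the $\xi_i$ of group 1 are independent of $\Pi_2$. Given $\Pi_2$, the variable $d'\Sigma_1$ is then a sum of at most $Q^2$ independent unit exponentials. Hence $\mathbb E_0e^{d'\Sigma_1/2}\le2^{Q^2}$.

Apply the Donsker–Varadhan inequality $\mathbb EX\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^X$ with $X=d'\Sigma_1/2$. Lemma B.1 gives $\mathbb E\Sigma_1\le4s^2\rho R+o(1)$, and the same holds for $\Sigma_2$. By Markov's inequality, the event

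$$
\mathcal E=\{\Sigma\le16s^2\rho R+1\}
$$

has probability at least $1/2$ for large $d$.

*Step 4: powers of triangular matrices.* A strictly triangular matrix $Z$ satisfies

$$
\|Z^j\|\le\frac{\|Z\|_F^j}{\sqrt{j!}}\le32^{-j}e^{512\|Z\|_F^2}.\tag{B.3}
$$

The second inequality follows from $x^j/j!\le e^x$. The first is classical [26], and we recall its proof. Let $Z$ be lower triangular with squared row norms $r_l$. For a unit vector $u$,

$$
|(Z^ju)_l|^2\le r_l\sum_{l'<l}|(Z^{j-1}u)_{l'}|^2 .
$$

Iterating gives $\|Z^ju\|^2\le\sum_{l_1<\dots<l_j}r_{l_1}\cdots r_{l_j}\le(\sum_lr_l)^j/j!$.

The diagonal blocks of $\tilde W^j$ are $Z_1^j$ and $Z_2^j$, and its corner is $\sum_{i=0}^{j-1}Z_1^iYZ_2^{j-1-i}$. Thus $\tilde W^j=0$ for $j\ge2R$. For all $j\ge1$, (B.3) gives

$$
\|\tilde W^j\|\le(j+1)\,32^{1-j}e^{512\Sigma}.
$$

On $\mathcal E$, this is at most $16^{-j-1}$ once $j\ge C(1+s^2\rho R)$. The lemma now follows from (B.2). ∎

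**From unpredictability to error.** The minimizer has a substantial component along the vectors $V^jv$, and Lemma B.2 shows that the output must miss it.

**Lemma B.3.** *For the random chain and all sufficiently large $d$, every protocol has*

$$
\mathbb E\Delta(\hat\theta)\ge\frac{cs^2G^2}{\mu N^2\ell^2}\exp\Big(-\frac{C\min\{s^2\rho R,R\}}{\ell}\Big).
$$

*Proof:* We first show that $\langle v,V^jv\rangle=o(1)$ for each fixed $j\ne0$. For odd $j$ it is zero. For $j=2i>0$ it equals $\langle v',U^iv'\rangle$, where $U=U_2U_1$ is Haar distributed. Conjugation invariance and the identity $\mathbb E|\mathrm{tr}\,U^i|^2=\min\{i,d'\}$ [27] give

$$
\mathbb E|\langle v',U^iv'\rangle|^2=\frac{d'+\min\{i,d'\}}{d'(d'+1)}\le\frac2{d'}.
$$

Negative $j$ follow by conjugation. The vectors $V^jv$ are thus asymptotically orthonormal.

If $\mathcal H$ is replaced by $\frac{L'}2\|\cdot\|^2$, the objective becomes quadratic, with Hessian

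$$
\mu I+\mu\gamma\ell^2(2I-V-V^*)=\mu\ell^2(I-\gamma V)(I-\gamma V^*).
$$

Its minimizer is

$$
\theta^\circ=\alpha\sum_{j\in\mathbb Z}\gamma^{|j|}V^jv .
$$

This point lies in $\Theta$, because $\|\theta^\circ\|\le\|b\|/\mu$. The series converges uniformly in $d$, so

$$
\|\theta^\circ\|^2\to\alpha^2\frac{1+\gamma^2}{1-\gamma^2}\le\alpha^2\ell,\qquad \|\theta^\circ-V\theta^\circ\|^2\to2\alpha^2\frac{1-\gamma}{1+\gamma}\le\frac{2\alpha^2}\ell
$$

in probability. Since $L'\alpha\sqrt{2/\ell}\le\sqrt2G/8<G/4$, both Huber terms are quadratic near $\theta^\circ$ with probability tending to one. In that case $\theta^\star=\theta^\circ$.

Let $\tilde\theta$ be the projection of $\hat\theta$ onto the centered ball of radius $2\alpha\sqrt\ell$. This ball contains $\theta^\circ$ with probability tending to one. All vectors here and below are bounded uniformly in $d$, so limits in probability pass to expectations. Strong convexity gives

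$$
\mathbb E\Delta(\hat\theta)\ge\frac\mu2\,\mathbb E\|\theta^\circ-\tilde\theta\|^2-o(1).\tag{B.4}
$$

With the constant of Lemma B.2, define

$$
j_0=\ell+\big\lceil C(1+\min\{s^2\rho R,R\})\big\rceil,\qquad \vartheta=\gamma^{2j_0}\ge4^{-j_0},\qquad t=\sum_{j=j_0}^{j_0+\ell-1}V^jv .
$$

Then $\|t\|^2=\ell+o(1)$ and $\mathrm{Re}\langle\theta^\circ,t\rangle\ge\alpha\ell\vartheta-o(1)$. Since $\tilde\theta$ is $\mathcal G$-measurable, Lemma B.2 gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\mathrm{Re}\langle\tilde\theta,t\rangle\big]\le\Pr(\mathcal E)\,2\alpha\sqrt\ell\sum_{j\ge j_0}16^{-j}+o(1)\le\Pr(\mathcal E)\,\frac{\alpha\ell\vartheta}2+o(1).
$$

It follows that $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{Re}\langle\theta^\circ-\tilde\theta,t\rangle]\ge\alpha\ell\vartheta/4-o(1)$. By the Cauchy–Schwarz inequality and (B.4),

$$
\mathbb E\Delta(\hat\theta)\ge\frac{\mu\alpha^2\ell\vartheta^2}{32}-o(1).
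$$

Substitute the value of $\alpha$, and use $\vartheta^2=\gamma^{4j_0}\ge e^{-8j_0/\ell}$. The sequence of protocols was arbitrary, so after halving the constant the bound holds for all protocols once $d$ is large. ∎

**Choosing the parameters.** Take $s=\lfloor N/2\rfloor\ge N/3$ and $\ell=\lfloor\sqrt\kappa/3\rfloor\ge2$. Lemma B.3 then gives the second term of (8).

If $\kappa\ge12N$, take $s=1$ and $\ell=\lfloor\sqrt{\kappa/(3N)}\rfloor$. This $\ell$ is within a constant factor of $\omega$, so Lemma B.3 gives the fourth term. If $\kappa<12N$, then $\omega<4$, and the fourth term follows from (B.1) with $s=1$. ∎

### C. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, suppose that $R$ rounds suffice. Each term of (8) is then at most $\varepsilon$. Fix the constants $c\le1$ and $C$ of (8), and take $c_0=c^2/8$.

The first term gives $R\ge cM^2/(\mu NH\varepsilon)$. The second gives

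$$
R\ge\frac{\sqrt\kappa}C\log\frac{cG^2}{\mu\kappa\varepsilon}\ge\frac{\sqrt\kappa}{2C}\log\frac{G^2}{\mu\varepsilon},
$$

where we used $c^2G^2/(\mu\kappa^2\varepsilon)\ge1$.

Put $\chi=G^2/(N^2\mu\varepsilon)$ and $E=\rho R$. It remains to show that $E$ is at least a constant multiple of $\omega\log(1+\chi/\omega)$.

Suppose that $\kappa\ge N$. Then $\chi\ge\kappa^2/(c_0N^2)\ge2\omega^4/c^2$, and so $(c\chi/\omega^2)^2\ge2\chi\ge1+\chi$. The fourth term of (8) gives

$$
E\ge\frac\omega C\log\frac{c\chi}{\omega^2}\ge\frac{\omega}{2C}\log(1+\chi).
$$

Suppose that $\kappa<N$, so that $\omega<\sqrt2$. If $N^2E\le1$, the third term of (8) would give $\varepsilon\ge cG^2/(2e\mu)$, contrary to the assumption on $\varepsilon$. Hence $N^2E>1$, and that term gives $c\chi/2\le Ee^E\le e^{2E}-1$. By concavity of the logarithm,

$$
E\ge\frac12\log\Big(1+\frac{c\chi}2\Big)\ge\frac c4\log(1+\chi).
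$$

Thus $R$ is at least a constant multiple of each of the three terms of (5). ∎
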